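\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\K}{\boldsymbol{K}}
\newcommand{\Kh}{\hat{\boldsymbol{K}}}
\newcommand{\G}{\boldsymbol{G}}
\newcommand{\N}{\boldsymbol{N}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\I}{\boldsymbol{I}}
\newcommand{\f}{\boldsymbol{f}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{How Far Is a Kernel Neighborhood from a Single Kernel?}
\author{Claude}
\date{Autonomous unpublished manuscript}

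\begin{document}
\maketitle

\begin{abstract}
Neighborhood kernel methods learn kernel matrices that stay close, in Frobenius norm, to given and possibly indefinite matrices. This paper asks how much such a neighborhood can do that one kernel, fixed in advance, cannot. For a single task the answer is a factor of $2$ in the squared norm of the predictor, whatever the sample size, center and radius. The fixed kernel is an explicit transform of the spectrum of the center, and its unit ball is the John ellipsoid of the hypothesis class. For $T$ tasks that share one budget, we determine the best factor of every instance to within an additive $1$, in terms of the budget and the smallest eigenvalues of the centers. Its worst value is exactly $\sqrt{T}$ for positive semi-definite centers and exactly $T+1$ when indefinite centers are allowed. The results extend to all Schatten $p$-norms with $1\le p<\infty$, through a two-sided trace inequality for rank-one updates. They fail for general unitarily invariant norms.
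\end{abstract}

\section{Introduction}
\label{sec:intro}

Learning the kernel from the data is meant to relieve the user of committing to one kernel beforehand \cite{Lanckriet}. One way of doing so is to start from a similarity matrix $\Kh$ and to search among the Positive Semi-Definite (PSD) matrices near it. Luss and d'Aspremont \cite{Luss} introduced this formulation for Support Vector Machines (SVMs) with an indefinite $\Kh$ and the Frobenius distance. Its optimization was studied further in \cite{ChenYe,Ying}, and related models appear in \cite{ChenGuptaRecht,Liu}. Yousefi et al.\ \cite{Yousefi} carried the idea to Multi-Task Learning (MTL). In their hypothesis class, $T$ kernels share one budget, $\sum_t\|\K_t-\Kh_t\|_F^2\le\rho$, and the neighborhood-defining matrices $\Kh_t$ may be indefinite. They argue that this makes the model more flexible than alignment with a PSD target \cite{Cortes}, and they bound its Rademacher complexity.

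A much cheaper treatment of an indefinite matrix is to correct its spectrum once, by clipping, flipping, shifting or squaring the eigenvalues, and then to train with the resulting kernel \cite{ChenGarcia,Gisbrecht}. The two approaches have been compared mostly by experiment. This suggests a question that, to our knowledge, has not been posed: \emph{by what factor must the unit ball of the best fixed kernel inside a neighborhood class be enlarged to cover the whole class, and how much of this factor is due to indefiniteness?} We call the factor, measured on squared norms, the distortion of the class. With $n$ points per task, John's theorem \cite{John} bounds it by $nT$. We know of no better earlier bound for indefinite centers.

In this paper we show that the sample size plays no role. Consider one task, and let $\delta$ be the part of the squared radius that remains after reaching the PSD cone. Transform the eigenvalues of $\Kh$ by
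\begin{equation}
\label{eq:map}
\lambda\ \longmapsto\
\begin{cases}
\lambda+\sqrt{\delta}, & \lambda\ge 0,\\
\lambda+\sqrt{\lambda^2+\delta}, & \lambda<0.
\end{cases}
\end{equation}
Every predictor of the resulting kernel is available, with no larger norm, from some kernel in the neighborhood. Conversely, every kernel in the neighborhood is dominated by twice the resulting kernel. The constant $2$ is optimal. For $T$ tasks, we show that the distortion lies between $\Delta$ and $\Delta+1$, where $\Delta$ solves an explicit scalar equation. In the worst case it is $\sqrt T$ for PSD centers and $T+1$ for arbitrary ones. The flexibility attributed to indefinite centers in \cite{Yousefi} is therefore real, but it exceeds a constant factor only through the sharing of the budget among tasks.

Two boundary cases of \eqref{eq:map} are known. As the neighborhood shrinks, the learned kernel tends to the clipped matrix \cite{Luss}. For a PSD center, the largest quadratic form over a Frobenius ball is obtained by adding a multiple of the identity. This is the diagonal loading of robust beamforming \cite{Shahbazpanahi}, and a penalized version appears in \cite{Luss}. Spectral transforms also arise in robust covariance estimation \cite{Yue}, where one selects the element of least norm in a ball around a PSD matrix. One-sided comparisons, in which a single space contains the balls of a whole family of kernels, are given for other families in \cite{Kothari,Mohammadigohari}. Our proofs start from the classical secular equation for rank-one updates \cite{Golub} and from its description by interlacing sequences \cite{Kerov}. The new ingredient is Proposition~\ref{prop:key}, which compares the increment of a trace function with a quadratic form in both directions.

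Section~\ref{sec:classes} defines the classes and their distortion, and Section~\ref{sec:bounds} states the main theorems. Section~\ref{sec:model} turns them into a fixed-kernel method with guarantees. Section~\ref{sec:examples} gives examples that mark the limits of the results, and Section~\ref{sec:conclusions} concludes. The longer proofs are collected in the Supplementary Materials.

Vectors and matrices are set in bold, $\top$ denotes transposition, and $\preceq$ is the PSD order. A symmetric matrix splits into its positive and negative parts as $\X=\X_+-\X_-$, with $\X_\pm\succeq0$. Scalar functions act on symmetric matrices through their eigenvalues. We write $\|\cdot\|_p$ for the Schatten $p$-norm, so that $p=2$ gives the Frobenius norm, and $\bigoplus$ for a block-diagonal sum.

\section{Neighborhood Classes and Their Distortion}
\label{sec:classes}

Consider $T$ tasks with $n$ points each. If $\K\succeq0$ is a kernel matrix, the functions of norm at most one produce the prediction vectors
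\[
B(\K):=\{\K^{1/2}\bw:\|\bw\|\le1\}=\{\f:\f\f^\top\preceq\K\}.
\]
Note that $B(\K)\subseteq B(\G)$ if and only if $\K\preceq\G$. For invertible $\G$, we have $\f\in B(\G)$ if and only if $\f^\top\G^{-1}\f\le1$.

Fix $p\in[1,\infty)$, a number $\rho$, and symmetric $n\times n$ matrices $\Kh_1,\dots,\Kh_T$, which we call the centers. The neighborhood and its hypothesis class are
\begin{equation}
\label{eq:class}
\mathcal N:=\Big\{\K=\bigoplus_{t=1}^T\K_t:\ \K_t\succeq0,\ \sum_{t=1}^T\|\K_t-\Kh_t\|_p^p\le\rho\Big\},
\qquad
\F:=\bigcup_{\K\in\mathcal N}B(\K)\subseteq\R^{nT}.
\end{equation}
The set $\F$ is symmetric. It is convex because $\mathcal N$ is convex and $\f\mapsto\f\f^\top$ is convex in the PSD order.

For $p=2$ and $T=1$, this is the class of \cite{Luss}. The class of \cite{Yousefi} has $p=2$ and asks in addition that each $\K_t$ be a non-negative combination of $M$ base kernel matrices. Apart from the biases and the scale of the norm constraint, it is a subset of $\F$, and $\F$ is the union of these subsets over all choices of base kernel matrices. Thus $\F$ isolates the effect of the neighborhood. Our outer inclusions hold for every dictionary of base kernels, whereas our inner inclusions use all of $\mathcal N$. We return to fixed dictionaries in Section~\ref{sec:dictionary}.

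The distance from $\Kh_t$ to the PSD cone is $\|(\Kh_t)_-\|_p$. We therefore define the \emph{excess} of $\K_t\succeq0$ and the available \emph{budget} by
\[
e_t(\K_t):=\|\K_t-\Kh_t\|_p^p-\|(\Kh_t)_-\|_p^p\ \ge0,
\qquad
\delta:=\rho-\sum_{t=1}^T\|(\Kh_t)_-\|_p^p .
\]
We assume $\delta>0$. The constraint in \eqref{eq:class} then reads $\sum_te_t(\K_t)\le\delta$. For a vector $\beps=(\eps_1,\dots,\eps_T)$ of non-negative task budgets, let $\F(\beps)$ be the union of the balls $B(\bigoplus_t\K_t)$ with $\K_t\succeq0$ and $e_t(\K_t)\le\eps_t$ for all $t$. Then $\F$ is the union of the sets $\F(\beps)$ with $\sum_t\eps_t\le\delta$.

Finally, the \emph{distortion} of $\F$ is
\begin{equation}
\label{eq:dist}
D(\F):=\inf\big\{D:\ B(\G)\subseteq\F\subseteq B(D\G)\text{ for some }\G\succeq0\big\}.
\end{equation}
Here $\G$ ranges over all $nT\times nT$ kernel matrices, including those that couple the tasks. Equivalently, $D(\F)$ is the square of the Banach--Mazur distance from $\F$ to the Euclidean ball.

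\section{Distortion Bounds}
\label{sec:bounds}

Let $\phi(x):=\max\{x,0\}^p$. For $\eps\ge0$ and $\nu\in\R$, define
\begin{equation}
\label{eq:G}
\kappa_\eps(\nu):=(\phi(\nu)+\eps)^{1/p}-\nu,
\qquad
\G_t(\eps):=\kappa_\eps(-\Kh_t)=\Kh_t+\big((\Kh_t)_-^{\,p}+\eps\I\big)^{1/p},
\end{equation}
and put $\G(\beps):=\bigoplus_t\G_t(\eps_t)$. For $p=2$, this is the transform \eqref{eq:map}. Our first result treats a budget that has already been divided among the tasks.

\begin{theorem}
\label{thm:single}
For all centers and all non-negative $\beps$,
\[
B(\G(\beps))\ \subseteq\ \F(\beps)\ \subseteq\ B(2\,\G(\beps)).
\]
If all $\eps_t$ are positive, then $B(\G(\beps))$ is the ellipsoid of largest volume in $\F(\beps)$. If all centers are PSD, then $\F(\beps)=B(\G(\beps))$.
\end{theorem}

In particular, $D(\F)\le2$ for one task. Observe that $\G_t(\eps)$ itself has excess $n\eps$, so for $n\ge2$ and $\eps>0$ it lies outside the neighborhood whose predictors it reproduces.

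By Theorem~\ref{thm:single}, learning $T$ matrices amounts, up to a factor of $2$, to learning $T$ scalars. It remains to find the cost of fixing these scalars as well. Let
\[
a_t:=-\lambda_{\min}(\Kh_t),\qquad r_t:=\kappa_\delta(a_t)>0,
\]
and define $\Delta>0$ and the allocation $\beps^\star$ by
\begin{equation}
\label{eq:Delta}
\eps_t^\star:=\phi\Big(a_t+\frac{r_t}{\Delta}\Big)-\phi(a_t),
\qquad
\sum_{t=1}^T\eps^\star_t=\delta .
\end{equation}

\begin{theorem}
\label{thm:multi}
Equation \eqref{eq:Delta} has a unique solution $\Delta$, and $1\le\Delta\le T$. The kernel $\G^\star:=\G(\beps^\star)$ satisfies $B(\G^\star)\subseteq\F\subseteq B((\Delta+1)\G^\star)$, and
\[
\Delta\ \le\ D(\F)\ \le\ \Delta+1 .
\]
If all centers are PSD, then $D(\F)=\Delta\le T^{1/p}$. If they are PSD and singular, then $D(\F)=T^{1/p}$.
\end{theorem}

The additive constant cannot be lowered.

\begin{theorem}
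\label{thm:sharp}
Fix $p\in[1,\infty)$, $T\ge1$ and $n\ge2$. Over all centers and budgets, the supremum of $D(\F)$ is $T+1$, and the supremum of $D(\F)-\Delta$ is $1$.
\end{theorem}

The three theorems are proved in the Supplementary Materials.

For the Frobenius norm, $\Delta$ has a closed form when no center is positive definite. In that case $a_t\ge0$, $2a_tr_t+r_t^2=\delta$ and $\eps_t^\star=2a_tr_t/\Delta+r_t^2/\Delta^2$. Hence \eqref{eq:Delta} is a quadratic equation, with solution
\begin{equation}
\label{eq:frob}
\Delta=\frac{\tau+\sqrt{\tau^2+4(T-\tau)}}{2},
\qquad
\tau:=\sum_{t=1}^T\frac{2a_t}{a_t+\sqrt{a_t^2+\delta}} .
\end{equation}
The number $\tau\in[0,T)$ is a soft count of the tasks whose center has an eigenvalue below $-\sqrt\delta$, and the distortion is of order $\sqrt T+\tau$. For the alignment targets $\Kh_t=\boldsymbol y_t\boldsymbol y_t^\top$ with $n\ge2$, it is exactly $\sqrt T$. Indefiniteness raises this order precisely when $\tau$ is much larger than $\sqrt T$.

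\section{A Fixed-Kernel Model}
\label{sec:model}

The inclusions above do not refer to a loss function, so they apply equally to classification and regression.

\subsection{Formulation}

Let $\mathcal L:\R^{nT}\to[0,\infty]$ be any loss on prediction vectors. An example is the total hinge loss, minimized over the biases. The optimal regularized objective of a kernel $\K$ is
\[
J(\K):=\inf_{\bw}\ \tfrac12\|\bw\|^2+\mathcal L(\K^{1/2}\bw).
\]

\begin{corollary}
\label{cor:objective}
The constrained neighborhood problem satisfies
\[
\inf_{\K\in\mathcal N}J(\K)\ \le\ J(\G^\star)\ \le\ (\Delta+1)\inf_{\K\in\mathcal N}J(\K).
\]
For $\eta>0$, the penalized values
\[
P:=\inf_{\K_t\succeq0}\ J\Big(\bigoplus_t\K_t\Big)+\frac\eta2\sum_te_t(\K_t),
\qquad
P^\star:=\inf_{\eps_t\ge0}\ J(\G(\beps))+\frac\eta2\sum_t\eps_t
\]
satisfy $P\le P^\star\le2P$.
\end{corollary}

\begin{proof}
Write $J(\K)=\inf\{s^2/2+\mathcal L(s\bu):s\ge0,\ \bu\in B(\K)\}$. Taking the infimum over a family of kernels replaces $B(\K)$ by the union of their balls, and enlarging this set cannot increase the value. Since $\mathcal L\ge0$, we also have $J(c\G)\ge J(\G)/c$ for $c\ge1$. The first claim now follows from Theorem~\ref{thm:multi}. The inner inclusion of Theorem~\ref{thm:single} gives $P\le P^\star$. Its outer inclusion, with $\eps_t=e_t(\K_t)$, gives $P^\star\le2P$.
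\end{proof}

A similar comparison holds against arbitrary estimators.

\begin{corollary}
\label{cor:minimax}
Suppose that an unknown $\f\in\F$ is observed in Gaussian white noise of known variance and is estimated under squared error. There is a linear estimator, determined by $\G^\star$ and the variance, whose worst-case risk over $\F$ is at most $1.25(\Delta+1)$ times the minimax risk. For one task this factor is $2.5$.
\end{corollary}

\begin{proof}
Over an ellipsoid, the minimax risk among linear estimators is at most $1.25$ times the minimax risk among all estimators \cite{Donoho}. Take the minimax linear estimator for $B(\G^\star)$. On passing to $B((\Delta+1)\G^\star)\supseteq\F$, its largest squared bias is multiplied by $\Delta+1$ and its variance is unchanged. Finally, the minimax risk over $B(\G^\star)\subseteq\F$ is at most that over $\F$.
\end{proof}

We do not claim that the constants in these two corollaries are optimal for any particular loss.

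\subsection{Algorithm}

First diagonalize each center and solve the monotone scalar equation \eqref{eq:Delta}. Next form the matrices $\G_t(\eps_t^\star)$ and train an ordinary kernel machine with them. Let $\bw_t$ be the weight vector obtained for task $t$. If a member of the neighborhood is wanted, put $\bu_t:=\G_t(\eps_t^\star)^{1/2}\bw_t/\|\bw_t\|$, with $\bu_t:=0$ when $\bw_t=0$, and return
\[
\K_t:=\Kh_t+(\bu_t\bu_t^\top-\Kh_t)_+ .
\]
The proof of Theorem~\ref{thm:single} shows that $\bu_t\in B(\K_t)$ and $e_t(\K_t)\le\eps_t^\star$. These kernels are therefore feasible, and they reproduce the trained predictions with no larger norm. By Corollary~\ref{cor:objective}, they solve the constrained problem to within the factor $\Delta+1$, with no alternation between kernel and predictor.

\section{Examples}
\label{sec:examples}

We now show that neither the transform \eqref{eq:G} nor the setting of Section~\ref{sec:classes} can be changed freely. Two elementary facts are used here and in the later proofs. First, $\bz^\top\G\bz=\max_{\f\in B(\G)}(\bz^\top\f)^2$. Hence, for any family $\mathcal K$ of kernels,
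\begin{equation}
\label{eq:support}
B(\G)\subseteq\bigcup_{\K\in\mathcal K}B(\K)
\quad\Longrightarrow\quad
\bz^\top\G\bz\le\sup_{\K\in\mathcal K}\bz^\top\K\bz\quad\text{for all }\bz .
\end{equation}
Second, suppose that $\G$ is invertible and that $B(D\G)$ contains $\f$ together with all its coordinatewise sign changes. Averaging $\f^\top\G^{-1}\f\le D$ over the signs, and using $(\G^{-1})_{ii}\ge1/G_{ii}$, gives
\begin{equation}
\label{eq:signs}
D\ \ge\ \sum_i f_i^2/G_{ii}.
\end{equation}

\subsection{Standard Spectrum Corrections}

Let $T=1$, $p=2$, $\delta=1$ and $\Kh=\diag(0,-a,-2a)$ with $a>0$. The first coordinate vector lies in $\F$, and every $\K\in\mathcal N$ has $2aK_{22}\le1$. Thus $B(\G)\subseteq\F\subseteq B(D\G)$ forces $G_{11}\ge1/D$ and $G_{22}\le1/(2a)$. On the other hand, clipping, flipping, shifting or squaring the spectrum, followed by any ridge and any rescaling, gives $G_{22}\ge G_{11}/2$. All these corrections therefore need $D\ge a$, which is unbounded, whereas \eqref{eq:map} achieves $D=2$. The reason is that \eqref{eq:map} sends a large negative eigenvalue $-a$ to about $\delta/(2a)$.

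\subsection{Other Unitarily Invariant Norms}

Convexity and rotational symmetry alone do not explain Theorem~\ref{thm:single}.

\begin{proposition}
\label{prop:norms}
For one task, the supremum of the distortion over all centers and all balls of unitarily invariant norms is $n$.
\end{proposition}

\begin{proof}
The upper bound is John's theorem \cite{John}, by which every symmetric convex body in $\R^n$ lies between an ellipsoid and its dilate by $\sqrt n$.

For the lower bound, fix $\Lambda>1$ and let $\N=-\Kh=\diag(\nu_1,\dots,\nu_n)$, where $\nu_i=(n+1-i)R$ and $R>0$. Let $\|\X\|_{(k)}$ be the sum of the $k$ largest singular values of $\X$. Consider the ball of radius one around $\Kh$ in the norm
\[
\|\X\|:=\max_{1\le k\le n}\frac{\|\X\|_{(k)}}{\nu_1+\dots+\nu_k+\Lambda^k}.
\]
Every PSD member $\K$ satisfies $\sum_{i\le k}(\nu_i+K_{ii})\le\|\N+\K\|_{(k)}$, so $K_{kk}\le\Lambda^k$.

Now let $f_i=\pm(\Lambda^i-\Lambda^{i-1})^{1/2}$. As $R\to\infty$, perturbation of simple eigenvalues shows that the $i$-th largest eigenvalue of $\N+\f\f^\top$ is $\nu_i+f_i^2+O(1/R)$. Since $\sum_{i\le k}f_i^2=\Lambda^k-1$, the matrix $\f\f^\top$ lies in the ball for large $R$ and all choices of signs. These vectors $\f$ span $\R^n$, so any $\G$ in \eqref{eq:dist} is invertible. By \eqref{eq:support} and \eqref{eq:signs}, $D\ge n(1-1/\Lambda)$. Let $\Lambda\to\infty$.
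\end{proof}

\subsection{A Fixed Dictionary of Base Kernels}
\label{sec:dictionary}

Distortion is not monotone under inclusion, so restricting the kernels may increase it. Let $p=2$ and require $\K_t=\sum_{m=1}^M\theta_t^m\K_t^m$ with $\theta_t^m\ge0$ and non-zero $\K_t^m\succeq0$, as in \cite{Yousefi}. The feasible weights form a compact convex set, which we assume to be non-empty. Choose a maximizer of each of the $MT$ coordinates, and let $\bar\theta$ be the average of these maximizers. Then $\bar\theta$ is feasible, and every feasible $\theta$ is at most $MT\bar\theta$ coordinatewise. Hence the distortion is at most $MT$.

This value is approached by an approximate $\ell_1$ ball. Let $n=M$, let $\K_t^m$ be the projection on the $m$-th coordinate, and take $\Kh_t=-a\I$ and $\delta=2a+1$. The constraint becomes $\sum_{t,m}(2a\theta_t^m+(\theta_t^m)^2)\le2a+1$. All coordinate vectors belong to the class, so $\tr\G\ge MT/D$. Averaging \eqref{eq:support} over sign vectors $\bz$ gives $\tr\G\le1+1/(2a)$. Hence the distortion tends to $MT$ as $a\to\infty$. Any distortion beyond $T+1$ in the model of \cite{Yousefi} is thus due to its dictionary.

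Table~\ref{tab:summary} collects the worst cases.

\begin{table}[h]
\centering
\caption{Exact suprema of the distortion.}
\label{tab:summary}
\begin{tabular}{llcc}
\toprule
Kernels and norm & Centers & One task & $T$ tasks\\
\midrule
All PSD matrices, Schatten $p$ & PSD & $1$ & $T^{1/p}$\\
All PSD matrices, Schatten $p$ & arbitrary & $2$ & $T+1$\\
All PSD matrices, any unitarily invariant norm & arbitrary & $n$ & --\\
$M$ base kernels, Frobenius & arbitrary & $M$ & $MT$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}
\label{sec:conclusions}

Learning a kernel in a Frobenius or Schatten neighborhood of an indefinite matrix is equivalent, up to a sharp factor of $2$, to one explicit correction of its spectrum. With several tasks, the only further freedom is the division of the budget. The total distortion is then given by \eqref{eq:Delta} to within an additive $1$, and in the Frobenius case indefinite centers raise its worst value from $\sqrt T$ to $T+1$. The inclusions are deterministic, so they hold for any realized centers, including learned ones. They concern predictions on a given set of points, which may include unlabeled test points. They do not by themselves give an out-of-sample extension, or a generalization bound for centers that depend on the labels.

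\appendix
\section*{Supplementary Materials}

We first prove the scalar lemmas behind Proposition~\ref{prop:key}. Write
\[
\psi(u):=u^{1/p},\qquad g_\eps(\nu):=\psi(\phi(\nu)+\eps)=\nu+\kappa_\eps(\nu),\qquad H_\eps(\nu):=\frac{\eps}{\kappa_\eps(\nu)}\quad(\eps>0).
\]
The number $H_\eps(\nu)$ is the slope of the chord of the convex function $\phi$ over $[\nu,g_\eps(\nu)]$. Hence it is non-decreasing in $\nu$ and in $\eps$, and for $\nu>0$ it tends to $\phi'(\nu)$ as $\eps\downarrow0$. Also, $\kappa_\eps(\nu)$ is non-increasing in $\nu$ and strictly increasing in $\eps$. Finally, for $y\ge0$,
\begin{equation}
\label{eq:logconvex}
\frac{\psi'(v+y)}{\psi'(v)}=\Big(1+\frac yv\Big)^{1/p-1}\quad\text{is non-decreasing in }v>0 .
\end{equation}

\begin{lemma}
\label{lem:six}
Let $u\ge0$ and $x,y,s>0$, and put
\begin{align*}
\alpha&=\psi(u), & \beta&=\psi(u+x), & A&=\psi(u+x+y),\\
c&=\psi(u+x+s), & d&=\psi(u+x+s+y), & C&=\psi(u+2x+s+y).
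\end{align*}
Then
\[
\frac{x}{x+y}\ \le\ \frac{(C-d)(c-\beta)}{(C-c)(d-A)}\ \le\ \frac{\beta-\alpha}{A-\alpha}.
\]
\end{lemma}

\begin{proof}
Let $v_0=u+x+s$ and $\varrho=\psi'(v_0+y)/\psi'(v_0)$. By \eqref{eq:logconvex} and the concavity of $\psi$,
\begin{align*}
d-A&=\int_{u+x}^{v_0}\psi'(v+y)\,dv\le\varrho\,(c-\beta),\\
C-d&=\int_{v_0}^{v_0+x}\psi'(v+y)\,dv\ge\varrho\,\big(\psi(v_0+x)-c\big)\ge\varrho\,\frac{x}{x+y}\,(C-c).
\end{align*}
These two bounds give the left inequality.

For the right one we may assume $u>0$, by continuity. We must show that
\begin{equation}
\label{eq:hex}
(C-d)(c-\beta)(A-\alpha)\le(\beta-\alpha)(d-A)(C-c).
\end{equation}
For $0<v_1<v_2$ and $L=\frac12\log(v_2/v_1)$,
\[
\psi(v_2)-\psi(v_1)=(v_2-v_1)\,(v_1v_2)^{\frac{1-p}{2p}}\,e^{-\zeta(L)},
\qquad
\zeta(L):=\log\frac{\sinh L}{\sinh(L/p)} .
\]
We have $\zeta'(L)=\coth L-p^{-1}\coth(L/p)\ge0$, because $L\coth L$ increases. We also have $\zeta''(L)=(p\sinh(L/p))^{-2}-(\sinh L)^{-2}\ge0$. So $\zeta$ is non-decreasing and convex.

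Apply this formula to the six differences in \eqref{eq:hex}. On each side the factors $v_2-v_1$ multiply to $xs(x+y)$, and each of the six points occurs once. Write $L_{\alpha\beta}$ for the value of $L$ that belongs to the pair $\alpha,\beta$, and similarly for the other pairs. Then \eqref{eq:hex} is equivalent to
\[
\zeta(L_{dC})+\zeta(L_{\beta c})+\zeta(L_{\alpha A})\ \ge\ \zeta(L_{\alpha\beta})+\zeta(L_{Ad})+\zeta(L_{cC}).
\]
Translating $[v_1,v_2]$ to the right decreases $L$. Hence $L_{\beta c}\ge L_{Ad}$, $L_{\alpha\beta}\ge L_{dC}$ and $L_{\beta A}\ge L_{cd}$. The first of these gives $\zeta(L_{\beta c})\ge\zeta(L_{Ad})$. The other two, with monotonicity and convexity, give
\[
\zeta(L_{\alpha\beta}+L_{\beta A})-\zeta(L_{\alpha\beta})\ \ge\ \zeta(L_{dC}+L_{cd})-\zeta(L_{dC}).
\]
Since $L_{\alpha A}=L_{\alpha\beta}+L_{\beta A}$ and $L_{cC}=L_{cd}+L_{dC}$, adding the two inequalities completes the proof.
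\end{proof}

A \emph{chain} $E$ is a sequence of $q\ge0$ intervals $[\alpha_j,\beta_j]$ with $\alpha_1<\beta_1\le\alpha_2<\dots\le\alpha_q<\beta_q$. Its weights are given by the partial fraction expansion
\begin{equation}
\label{eq:weights}
\prod_{j=1}^q\frac{z-\beta_j}{z-\alpha_j}=1-\sum_{j=1}^q\frac{w_j}{z-\alpha_j},
\qquad
w_j=(\beta_j-\alpha_j)\prod_{i\ne j}\frac{\alpha_j-\beta_i}{\alpha_j-\alpha_i}\ \ge0 .
\end{equation}
For a function $h$, put $S_E(h):=\sum_jw_jh(\alpha_j)$. Call $\Phi_E:=\sum_j(\phi(\beta_j)-\phi(\alpha_j))$ the \emph{mass} of $E$. Cutting an interval in two leaves the rational function in \eqref{eq:weights} unchanged, so it changes neither $S_E$ nor $\Phi_E$.

Let $[\alpha,\beta]$ be the first interval of $E$. Let $E_0$ be the chain of the remaining intervals, with weights $w_j^0$ for $j\ge2$. By \eqref{eq:weights},
\[
w_j=w_j^0\,\frac{\alpha_j-\beta}{\alpha_j-\alpha}\quad(j\ge2),
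\qquad
w_1=(\beta-\alpha)\Big(1+\sum_{j\ge2}\frac{w_j^0}{\alpha_j-\alpha}\Big).
\]
We obtain the recursion
\begin{equation}
\label{eq:peel}
S_E(h)=(\beta-\alpha)h(\alpha)+S_{E_0}(\widetilde h),
\qquad
\widetilde h(c):=\frac{(c-\beta)h(c)+(\beta-\alpha)h(\alpha)}{c-\alpha}\quad(c\ge\beta).
\end{equation}
The next lemma bounds the effect of one step of this recursion on $H_\eps$.

\begin{lemma}
\label{lem:step}
Let $\eps>0$ and $\alpha<\beta<A:=g_\eps(\alpha)$. Put $\omega:=(\beta-\alpha)/(A-\alpha)$ and $m:=\phi(\beta)-\phi(\alpha)$. Then $(\beta-\alpha)H_\eps(\alpha)=\omega\eps$, and for all $c\ge\beta$,
\[
\frac{(1-\omega)\eps}{\kappa_{\eps-m}(c)}\ \le\ \widetilde{H_\eps}(c)\ \le\ H_{(1-\omega)\eps}(c).
\]
If instead $\beta=A$, then $\widetilde{H_\eps}(c)\le\phi'(c)$ for all $c\ge A$.
\end{lemma}

\begin{proof}
The identity is immediate, and convexity gives $0\le m\le\omega\eps<\eps$. By continuity we may assume $c>\beta$. For $0\le x<\eps$, put $d=g_{\eps-x}(c)$ and $C=g_\eps(c)$. Using $\beta-\alpha=\omega(A-\alpha)$, we find
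\[
(c-\alpha)\Big[\frac{d-c}{\eps}\,\widetilde{H_\eps}(c)-(1-\omega)\Big]
=\omega(d-A)-\frac{(C-d)(c-\beta)}{C-c}=:Z(x).
\]
Since $d-c=\kappa_{\eps-x}(c)$, the two bounds are equivalent to $Z(m)\ge0$ and $Z(\omega\eps)\le0$.

Take $x=m$. If $\beta\le0$, then $m=0$ and $d=C\ge A$, so $Z(m)\ge0$. If $\beta>0$, apply Lemma~\ref{lem:six} with $u=\phi(\alpha)$, $y=\eps-m$ and $s=\phi(c)-\phi(\beta)$. Its six points are $\alpha_+,\beta,A,c,d,C$, where $\alpha_+=\max\{\alpha,0\}$. Since $(\beta-\alpha_+)/(A-\alpha_+)\le\omega$, its right inequality gives $Z(m)\ge0$.

Take $x=\omega\eps$. If $d\le A$, then clearly $Z(x)\le0$. Otherwise $s:=\phi(c)-\phi(\alpha)-x$ is positive. Apply Lemma~\ref{lem:six} with $u=\phi(\alpha)$ and $y=\eps-x$. Its six points are $\alpha_+,\beta^*,A,c,d,C$, where $\beta^*=g_x(\alpha)\ge\beta$ because $x\ge m$. Its left inequality gives $\omega(d-A)\le(C-d)(c-\beta^*)/(C-c)$, so $Z(x)\le0$.

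The last assertion follows from the upper bound by letting $\beta\uparrow A$, since $c\ge A>0$.
\end{proof}

\begin{lemma}
\label{lem:tangent}
Let $a>0$. If all left endpoints of a chain $E$ lie in $(0,a]$, then $S_E(\phi')\le\kappa_{\Phi_E}(a)\,\phi'(a)$.
\end{lemma}

\begin{proof}
We use induction on $q$, the case $q=0$ being trivial. Let $[\alpha,\beta]$ be the first interval, with length $\ell$ and mass $m$. Put $d=g_{\Phi_{E_0}}(a)\ge a$ and $d^+=g_{\Phi_E}(a)$. The function $\chi(c):=\phi'(\alpha)/\phi'(c)=(\alpha/c)^{p-1}$ is convex on $(0,\infty)$, and $\chi(d)=\psi'(\phi(d))/\psi'(\phi(\alpha))$. Hence \eqref{eq:logconvex} gives
\begin{equation}
\label{eq:dplus}
d^+-d=\int_0^m\psi'(\phi(d)+v)\,dv\ \ge\ \chi(d)\int_0^m\psi'(\phi(\alpha)+v)\,dv=\ell\,\chi(d).
\end{equation}
If $q=1$, then $d=a$, and \eqref{eq:dplus} is the claim.

If $q\ge2$, then $\beta\le a$. For $c\in[\beta,a]$, convexity of $\chi$ gives
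\[
0\le\frac{\widetilde{\phi'}(c)}{\phi'(c)}=1+\ell\,\frac{\chi(c)-\chi(\alpha)}{c-\alpha}\le1+\ell\xi,
\qquad
\xi:=\frac{\chi(a)-\chi(\alpha)}{a-\alpha}.
\]
Convexity also gives $\chi(a)+\xi(d-a)\le\chi(d)$. By \eqref{eq:peel}, the induction hypothesis and \eqref{eq:dplus},
\[
\frac{S_E(\phi')}{\phi'(a)}\le\ell\chi(a)+(1+\ell\xi)(d-a)\le d-a+\ell\chi(d)\le d^+-a=\kappa_{\Phi_E}(a).\qedhere
\]
\end{proof}

\begin{proposition}
\label{prop:key}
Let $\N$ be a symmetric matrix with largest eigenvalue $a$. For a vector $\f$, let
\[
\Phi=\Phi(\f):=\tr\phi(\N+\f\f^\top)-\tr\phi(\N).
\]
\begin{enumerate}
\item[(a)] If $\Phi>0$, then $\f^\top\kappa_\Phi(\N)^{-1}\f\ge1$.
\item[(b)] For every $\eps>0$, we have $\f^\top\kappa_\eps(\N)^{-1}\f\le1+\kappa_\Phi(a)/\kappa_\eps(a)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\alpha_1<\dots<\alpha_q$ be the eigenvalues of $\N$ whose eigenspaces are not orthogonal to $\f$. Let $w_j>0$ be the squared norms of the corresponding projections of $\f$. Then
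\[
\frac{\det(z\I-\N-\f\f^\top)}{\det(z\I-\N)}=1-\sum_{j=1}^q\frac{w_j}{z-\alpha_j}.
\]
The right side has a zero $\beta_j$ in each interval $(\alpha_j,\alpha_{j+1})$, where $\alpha_{q+1}=\infty$, and it has no other zeros. So the spectrum of $\N+\f\f^\top$ arises from that of $\N$ by replacing one copy of each $\alpha_j$ with $\beta_j$. The resulting chain $E$ has $\Phi_E=\Phi$ and $S_E(h)=\f^\top h(\N)\f$. It therefore suffices to prove both claims for chains, which we do by induction on $q$.

(a) We show that $S_E(H_\Phi)\ge\Phi$ whenever $\Phi=\Phi_E>0$. If $q=1$, then $\beta_1=g_\Phi(\alpha_1)$ and equality holds. Let $q\ge2$. Since $\Phi>0$, we have $\beta_q>0$, so the last interval has positive mass. Hence the first interval $[\alpha,\beta]$ has mass $m<\Phi$, and $\beta<g_\Phi(\alpha)$. Apply \eqref{eq:peel}, Lemma~\ref{lem:step} with $\eps=\Phi$, and the induction hypothesis for $E_0$, whose mass is $\Phi-m$. This gives
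\[
S_E(H_\Phi)\ \ge\ \omega\Phi+(1-\omega)\Phi\,\frac{S_{E_0}(H_{\Phi-m})}{\Phi-m}\ \ge\ \Phi .
\]

(b) We show that, for all $\eps>0$ and all chains whose left endpoints are at most $a$,
\begin{equation}
\label{eq:upper}
S_E(H_\eps)\le\eps+\kappa_{\Phi_E}(a)H_\eps(a).
\end{equation}
Dividing by $\eps$ then gives (b). The case $q=0$ is trivial. Otherwise let $[\alpha,\beta]$ be the first interval, put $A=g_\eps(\alpha)>0$, and distinguish three cases.

\emph{Case $\beta<A$.} By \eqref{eq:peel}, Lemma~\ref{lem:step} and the induction hypothesis,
\[
S_E(H_\eps)\le\omega\eps+S_{E_0}(H_{(1-\omega)\eps})\le\eps+\kappa_{\Phi_{E_0}}(a)\,H_{(1-\omega)\eps}(a).
\]
Monotonicity gives \eqref{eq:upper}.

\emph{Case $\beta\ge A$ and $A\le a$.} Cut the first interval at $A$ if $\beta>A$, and remove $[\alpha,A]$. The remaining chain $E_1$ has its left endpoints in $[A,a]$, and its mass is at most $\Phi_E$. By \eqref{eq:peel}, the last assertion of Lemma~\ref{lem:step}, and Lemma~\ref{lem:tangent},
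\[
S_E(H_\eps)\le\eps+S_{E_1}(\phi')\le\eps+\kappa_{\Phi_E}(a)\,\phi'(a).
\]
This gives \eqref{eq:upper}, because $\phi'(a)\le H_\eps(a)$.

\emph{Case $\beta\ge A>a$.} No further left endpoint is possible, so $q=1$. Then $S_E(H_\eps)=\eps+(\beta-A)H_\eps(\alpha)$. Here $\beta-A=\kappa_{\Phi_E-\eps}(A)\le\kappa_{\Phi_E}(a)$ and $H_\eps(\alpha)\le H_\eps(a)$, so \eqref{eq:upper} holds.
\end{proof}

The last lemma links the quantity $\Phi$ to the excess.

\begin{lemma}
\label{lem:excess}
Fix a task and drop its index. Let $\N=-\Kh$ have orthonormal eigenvectors $\bv_i$ and eigenvalues $\nu_i$, and let $\K\succeq0$.
\begin{enumerate}
\item[(i)] If $\f\in B(\K)$, then $0\le\Phi(\f)\le e(\K)$.
\item[(ii)] For every $\f$, the matrix $\K_{\f}:=\Kh+(\f\f^\top-\Kh)_+$ satisfies $\K_{\f}\succeq\f\f^\top$ and $e(\K_{\f})=\Phi(\f)$.
\item[(iii)] For every $i$, we have $\phi(\nu_i+\bv_i^\top\K\bv_i)-\phi(\nu_i)\le e(\K)$, and hence $\bv_i^\top\K\bv_i\le\kappa_{e(\K)}(\nu_i)$.
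\end{enumerate}
\end{lemma}

\begin{proof}
Since $\|\Kh_-\|_p^p=\tr\phi(\N)$ and $\|\X\|_p^p\ge\tr\phi(\X)$, we have $e(\K)\ge\tr\phi(\N+\K)-\tr\phi(\N)$. Eigenvalues are monotone in the PSD order, and (i) follows. Claim (ii) follows from $\X_+\succeq\X$ and $\|\X_+\|_p^p=\tr\phi(\X)$, with $\X=\N+\f\f^\top$. For (iii), Jensen's inequality gives $\tr\phi(\N+\K)\ge\sum_j\phi(\nu_j+\bv_j^\top\K\bv_j)$, and the $j$-th term of this sum is at least $\phi(\nu_j)$.
\end{proof}

\section*{Proof of Theorem~\ref{thm:single}}

\emph{Inner inclusion.} Fix $t$ and let $\bu\in B(\G_t(\eps_t))$. We claim that $\Phi(\bu)\le\eps_t$, where $\Phi$ is formed with $\N=-\Kh_t$. If $\eps_t=0$, then $\G_t(0)=(\Kh_t)_+$ has excess zero, and Lemma~\ref{lem:excess}(i) applies. If $\eps_t>0$ and $\Phi(\bu)>\eps_t$, then $\bu\neq0$ and
\[
\bu^\top\kappa_{\Phi(\bu)}(\N)^{-1}\bu<\bu^\top\kappa_{\eps_t}(\N)^{-1}\bu\le1,
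\]
which contradicts Proposition~\ref{prop:key}(a). This proves the claim. By Lemma~\ref{lem:excess}(ii), $\bu\in B(\K_{\bu})$ and $e_t(\K_{\bu})\le\eps_t$.

Now any $\f\in B(\G(\beps))$ has blocks $s_t\bu_t$, with $\bu_t\in B(\G_t(\eps_t))$ and $\sum_ts_t^2\le1$. Hence $\f\in B(\bigoplus_t\K_{\bu_t})\subseteq\F(\beps)$.

\emph{Outer inclusion.} Apply Proposition~\ref{prop:key}(b) and Lemma~\ref{lem:excess}(i) to every $\f\in B(\K_t)$. We obtain
\begin{equation}
\label{eq:loewner}
\K_t\ \preceq\ \Big(1+\frac{\kappa_{e_t(\K_t)}(a_t)}{\kappa_\eps(a_t)}\Big)\,\G_t(\eps)
\qquad\text{for all }\K_t\succeq0\text{ and }\eps>0 .
\end{equation}
If $e_t(\K_t)\le\eps_t$, this gives $\K_t\preceq2\G_t(\eps)$ for all $\eps>\eps_t$. Let $\eps\downarrow\eps_t$.

\emph{PSD centers.} If $\Kh_t\succeq0$ and $e_t(\K_t)\le\eps_t$, then $\K_t-\Kh_t$ has operator norm at most $\eps_t^{1/p}$. Hence $\K_t\preceq\Kh_t+\eps_t^{1/p}\I=\G_t(\eps_t)$.

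\emph{Volume.} Since $\F(\beps)$ is convex and symmetric, it suffices to consider centered ellipsoids $B(\G)\subseteq\F(\beps)$. Work in a basis made of eigenvectors of the centers, in which $\G(\beps)$ is diagonal. By \eqref{eq:support} and Lemma~\ref{lem:excess}(iii), each diagonal entry of $\G$ is at most the corresponding entry of $\G(\beps)$. Hadamard's inequality gives $\det\G\le\det\G(\beps)$. \qed

\section*{Proof of Theorem~\ref{thm:multi}}

\emph{The scalar equation.} The function $\Gamma(z):=\sum_t(\phi(a_t+zr_t)-\phi(a_t))$ is continuous, convex and non-decreasing on $[0,\infty)$, with $\Gamma(0)=0$ and $\Gamma(1)=T\delta$. It is therefore strictly increasing wherever it is positive, and $\Gamma(1/T)\le\delta$. So $\Gamma(1/\Delta)=\delta$ has a unique solution, and $1\le\Delta\le T$.

If all $a_t\le0$, then $a_t+zr_t=(1-z)a_t+z\delta^{1/p}$, so $\Gamma(z)\le Tz^p\delta$ on $[0,1]$. Hence $\Delta\le T^{1/p}$, with equality if all $a_t=0$.

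\emph{Upper bound.} Theorem~\ref{thm:single} gives $B(\G^\star)\subseteq\F$. By \eqref{eq:Delta}, we have $g_{\eps_t^\star}(a_t)=\max\{a_t+r_t/\Delta,0\}$, so
\begin{equation}
\label{eq:ratio}
\kappa_\delta(a_t)=r_t\le\Delta\,\kappa_{\eps_t^\star}(a_t).
\end{equation}
Let $\K\in\mathcal N$, so that $e_t(\K_t)\le\delta$ for all $t$. If $a_t>0$, then $\eps_t^\star>0$, and \eqref{eq:loewner} and \eqref{eq:ratio} give $\K_t\preceq(1+\Delta)\G_t(\eps_t^\star)$.

If $a_t\le0$, then $\Kh_t$ is PSD. In this case \eqref{eq:ratio} says that $\lambda+\delta^{1/p}\le\Delta(\lambda+(\eps_t^\star)^{1/p})$ for $\lambda=\lambda_{\min}(\Kh_t)$. Since $\Delta\ge1$, the same holds for all larger $\lambda$. Hence
\[
\K_t\preceq\Kh_t+\delta^{1/p}\I\preceq\Delta\,\G_t(\eps_t^\star).
\]
Thus $\F\subseteq B((\Delta+1)\G^\star)$ in general, and $\F\subseteq B(\Delta\G^\star)$ when all centers are PSD.

\emph{Lower bound.} Suppose that $B(\G)\subseteq\F\subseteq B(D\G)$. Let $\bv_t\in\R^{nT}$ be a unit eigenvector for the smallest eigenvalue of $\Kh_t$, placed in block $t$, and put $\gamma_t:=\bv_t^\top\G\bv_t$. Theorem~\ref{thm:single}, with the whole budget given to task $t$, shows that $\sqrt{r_t}\,\bv_t\in\F$. Hence $\gamma_t\ge r_t/D$.

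Let $c_t\ge0$ be the right derivative of $\phi$ at $a_t+r_t/\Delta$. Some $c_t$ is positive, because some $\eps_t^\star$ is. For $\K\in\mathcal N$, convexity and Lemma~\ref{lem:excess}(iii) give
\[
\sum_tc_t\Big(\bv_t^\top\K\bv_t-\frac{r_t}{\Delta}\Big)
\le\sum_t\Big(\phi(a_t+\bv_t^\top\K\bv_t)-\phi\big(a_t+\tfrac{r_t}{\Delta}\big)\Big)
\le\sum_t\big(e_t(\K_t)-\eps_t^\star\big)\le0 .
\]
Apply \eqref{eq:support} to $\bz=\sum_t\sigma_t\sqrt{c_t}\,\bv_t$, where $\sigma_t=\pm1$. Since $\K$ is block diagonal, $\bz^\top\K\bz=\sum_tc_t\bv_t^\top\K\bv_t$. Averaging over the signs yields
\begin{equation}
\label{eq:average}
\sum_tc_t\gamma_t\ \le\ \frac1\Delta\sum_tc_tr_t .
\end{equation}
Together with $\gamma_t\ge r_t/D$, this gives $D\ge\Delta$. \qed

\section*{Proof of Theorem~\ref{thm:sharp}}

The upper bounds follow from Theorem~\ref{thm:multi}. For the lower bounds, take $\delta=1$, $b>0$, $a=b^2$, and $\Kh_t=\diag(-a,b,0,\dots,0)$ for every $t$. Put $r=\kappa_1(a)$. By symmetry $\eps_t^\star=1/T$, so $\Delta=\kappa_1(a)/\kappa_{1/T}(a)$. Since $\kappa_\eps(a)\sim\eps/(pa^{p-1})$ as $a\to\infty$, we have $\Delta\to T$ as $b\to\infty$.

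Suppose that $B(\G)\subseteq\F\subseteq B(D\G)$. The matrix $\G$ is invertible, because $\F$ has non-empty interior. By \eqref{eq:average}, some task has $\gamma_t\le r/\Delta$. We may assume that it is the first task, so that $G_{11}\le r/\Delta$. By \eqref{eq:support} and Lemma~\ref{lem:excess}(iii), we also have $G_{22}\le\kappa_1(-b)=b+1$.

Let $w=r/(1+b/a)=rb/(b+1)$, and consider the vectors $\f=(\pm\sqrt w,\pm\sqrt b,0,\dots,0)^\top$ in the first task. The only non-zero block of $\f\f^\top-\Kh_1$ is
\[
\begin{pmatrix}a+w&\pm\sqrt{wb}\\ \pm\sqrt{wb}&0\end{pmatrix}.
\]
It has one negative eigenvalue and one eigenvalue $\mu\ge a$. The latter satisfies
\[
\mu=a+w+\frac{wb}{\mu}\le a+w\Big(1+\frac ba\Big)=a+r .
\]
Therefore $\Phi(\f)\le\phi(a+r)-\phi(a)=1$. Use the kernel $\K_{\f}$ of Lemma~\ref{lem:excess}(ii) in the first task, and $(\Kh_t)_+$ in the others. This shows that all four vectors $\f$, extended by zeros, lie in $\F$. Now \eqref{eq:signs} gives
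\[
D\ \ge\ \frac{w\Delta}{r}+\frac{b}{b+1}=(\Delta+1)\,\frac{b}{b+1}.
\]
Letting $b\to\infty$ proves both assertions. \qed

\end{document}
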